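\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tp}{\mathrm{top}}

\begin{document}

\title{All or Nothing: The Limit of the Semi-definite Hierarchy for Invariant Sets of Generic Switched Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xue and Zhan compute inner approximations of the maximal robust invariant set of a switched discrete-time polynomial system by relaxing an undiscounted Bellman equation to a semi-definite program on a ball. We study what this program returns as its degree grows. The results hold in every dimension, for every switching partition, and for almost every choice of nominal modes of degree at most $\delta$, where $\delta\ge2$. Without disturbances there are only two outcomes. If the chain recurrent set in the ball is finite, the outputs converge in measure to the maximal invariant set. If it is infinite, every feasible polynomial is constant and the output is empty at every degree. Hence a single nonempty output proves convergence. When disturbances range over a neighborhood of their nominal value, a nonempty output also requires that they have no effect at any nominal periodic point in the ball. The output is therefore empty for almost every system with a disturbance in each mode. If both requirements are met and the disturbances are small enough, the outputs exhaust, in measure, the states that remain safe under sufficiently small additional errors. The main algebraic step shows that no composition of generic polynomial maps preserves a proper algebraic set of positive dimension.
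\end{abstract}

\section{Introduction}
\label{Int}
A basic task in verification is to find the states from which a system stays safe forever, whatever the disturbance does. These states form the maximal robust invariant set $\mathcal R_0$. Outer approximations of such sets can be computed by convergent hierarchies of semi-definite programs \cite{KHJ}. A proof of safety needs inner approximations, and these are less well understood.

The standard convex approach searches for a polynomial $u$ that does not increase along trajectories and is positive on unsafe states. This is the convex barrier certificate of \cite{PJP}, and it is used to compute invariant sets in \cite{XWZF,OTH}. Xue and Zhan \cite{XZ} derive it for switched discrete-time polynomial systems from a Bellman equation with a discount factor $\alpha\in(0,1]$. They show that for $\alpha<1$ the certified set lies in the zero set of $u$, so only $\alpha=1$ can give a set of positive measure. They prove that the resulting program is sound. They do not determine whether its conservatism disappears as the degree grows.

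The usual convergence proof makes all inequalities strict and then applies the theorems of Weierstrass and Putinar. It cannot be used here. If $\mathcal R_0$ is nonempty, some trajectory has a limit set, and on that set the inequality $u(f(x,d))\le u(x)$ is an equality. For a polynomial, this equality spreads to the Zariski closure of the limit set. Convergence thus depends on both the recurrence and the algebraic geometry of the system.

In this paper we answer the question for almost every system. Fix the dimension, the switching partition, the safe set, the ball $B$ on which the program is posed, and a degree $\delta\ge2$. Under the standing Assumption~\ref{ass}, the following holds for Lebesgue-almost every choice of nominal modes of degree at most $\delta$ (Theorem~\ref{main} and Corollaries~\ref{once} and~\ref{dist}).
\begin{enumerate}
\item Without disturbances, the outputs converge in measure to $\mathcal R_0$ if the chain recurrent set in $B$ is finite. Otherwise they are empty at every degree. In particular, one nonempty output implies convergence.
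\item Let the disturbances enter through arbitrary polynomials and range over neighborhoods of their nominal value. The outputs are empty at every degree unless the nominal chain recurrent set is finite and the disturbances have no effect on it. For almost every system with a disturbance in each mode, they are empty.
\item If both conditions in 2) hold and the disturbance sets are small enough, the outputs exhaust in measure the states that stay safe under sufficiently small additional errors.
\end{enumerate}
Behind these statements is an alternative that does not depend on the objective of the program. In the negative case, the only polynomials that do not increase along trajectories are the constants. In the positive case, polynomials with sum-of-squares certificates are dense among all continuous functions with this property. Hyperbolicity and stability are not assumed in 1)--3).

\subsection*{Related Work}
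The closest convergence result is that of Oustry, Tacchi and Henrion \cite{OTH}, in continuous time. They add a slack variable to the monotonicity constraint and prove convergence when the average exit time is finite. The computed set is guaranteed to be an inner approximation when the slack is zero. The program studied here has no slack.

The converse theorem of Prajna and Rantzer \cite{PR} assumes a function that decreases strictly everywhere, which excludes recurrence. Wisniewski and Sloth \cite{WS} construct smooth certificates for Morse--Smale vector fields, building on Meyer \cite{Meyer}. Polynomial converse theorems are known for an exponentially stable equilibrium \cite{Peet,JP}, and for finite-horizon and reach-avoid problems, where the inequalities can be made strict \cite{Xue1,Xue2}. Particular stable systems without polynomial Lyapunov functions are constructed in \cite{AKP,ZZG}. We obtain a condition that is both necessary and sufficient for almost every undisturbed system, with state-dependent switching allowed.

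Several of our tools are known. The treatment of chain recurrence follows Conley \cite{Conley} and Akin \cite{Akin}, and uses a version of Pageault's barrier function \cite{Pageault}. Weighted Weierstrass approximation was applied to Lyapunov functions by Peet \cite{Peet}. Lemma~\ref{sos} is of the same type as the representation theorems in \cite{Marshall,BSS}. Generic hyperbolicity is proved by specializing to a power map, as in Kaloshin \cite{Kaloshin}. Fakhruddin \cite{Fak} proved that a generic endomorphism of projective space has no nontrivial periodic subvariety, and Xie \cite{Xie} proved that the periodic curves of most polynomial maps have degree at most two. We need a statement about all compositions of several polynomial maps. We derive it from Fakhruddin's theorem and a direct argument for curves, which passes through the same degree bound.

\textit{Organization of the paper.} Section~\ref{Pre} states the problem. Section~\ref{Lim} determines the limit of the hierarchy. Section~\ref{ex} gives three examples, and Section~\ref{con} concludes.

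\section{Preliminaries}
\label{Pre}
This section recalls the systems and the program of \cite{XZ}, and then defines chain recurrence.

\subsection{Problem Description}
We write $|\cdot|$ for the Euclidean norm and $\vol$ for Lebesgue measure. The quadratic module generated by polynomials $c_1,\dots,c_l$ is the set of all $s_0+\sum_j s_jc_j$ in which every $s_j$ is a sum of squares. It is Archimedean if it contains a constant minus the sum of the squares of all variables.

\begin{definition}
A \emph{switched polynomial system} consists of a partition of $\R^n$ into sets
\[X_i=\{x\mid h_{i,j}(x)\rhd0\ \ \forall j\},\qquad i=1,\dots,k,\]
disturbance sets $D_i=\{d\in\R^{m_i}\mid p_{i,j}(d)\le0\ \forall j\}$, and polynomial maps $f_i:\R^n\times\R^{m_i}\to\R^n$. Here each $\rhd$ is $\le$ or $<$, and the $h_{i,j}$ and $p_{i,j}$ are finitely many polynomials. A state $x\in X_i$ moves to $f_i(x,d)$ for some $d\in D_i$. The maps $g_i=f_i(\cdot,0)$ are the \emph{nominal modes}. The system is \emph{undisturbed} if all $m_i$ are zero.
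\end{definition}

The safe set is $X=\{x\mid h_j(x)\le0,\ j=1,\dots,n_0\}$, with polynomials $h_j$. The maximal robust invariant set $\mathcal R_0$ consists of the states all of whose trajectories stay in $X$. Put
\[H=\max_j\frac{h_j}{1+h_j^2},\qquad b(x)=R-|x|^2,\qquad B=\{b\ge0\},\]
where $R>0$. The following is assumed throughout.

\begin{assumption}
\label{ass}
No $h_j$ or $h_{i,j}$ is the zero polynomial. If $m_i\ge1$, then $0$ is an interior point of $D_i$, and one of the constraints of $D_i$ has the form $|d|^2\le\mathrm{const}$. The ball $B$ contains $X$ and all successors of states in $X$, and $B\ne X$.
\end{assumption}

Let $\mathcal M_i\subseteq\R[x,d]$ be the quadratic module generated by $b$, the $-h_{i,j}$ and the $-p_{i,j}$. Let $\mathcal M_B\subseteq\R[x]$ be the one generated by $b$. Both are Archimedean. The program of \cite{XZ} with $\alpha=1$ is
\begin{equation}
\label{sdp}
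\begin{split}
\inf_{u\in\R[x]}\ \int_Bu\,dx\quad\text{s.t.}\quad&u(x)-u(f_i(x,d))\in\mathcal M_i,\quad i=1,\dots,k,\\
&(1+h_j^2)u-h_j\in\mathcal M_B,\quad j=1,\dots,n_0.
\end{split}
\end{equation}
At order $r$, the degrees of $u$ and of the multipliers of the generators are bounded by $2r$. This gives a semi-definite program. It is feasible, since $u\equiv1$ satisfies the constraints, and it is bounded below, since $u\ge H$ on $B$. Let $u_r$ be any feasible polynomial of order $r$ whose cost is within $1/r$ of the infimum. The \emph{output} is
\[S_r=\{x\in B\mid u_r(x)\le0\}.\]
A state in $S_r$ lies in $X$, so its successors lie in $B$ and hence in $S_r$. Thus $S_r\subseteq\mathcal R_0$, as shown in \cite{XZ}. If $u_r$ is constant, then $S_r=\emptyset$ because $B\neq X$. Our problem is to find the limit of $S_r$ as $r\to\infty$.

\subsection{Chain Recurrence}
Let $Y_i=\{x\in B\mid h_{i,j}(x)\le0\ \forall j\}$. The program sees the compact set of \emph{transitions}
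\[G=\bigcup_i\{(x,f_i(x,d))\mid x\in Y_i,\ d\in D_i\}.\]
A \emph{path} is a sequence whose consecutive pairs lie in $G$. A \emph{cycle} is a finite path of at least one step that returns to its starting point. A continuous function $w:\R^n\to\R$ is \emph{monotone} if $w(y)\le w(x)$ for all $(x,y)\in G$. Every feasible polynomial of \eqref{sdp} is monotone.

\begin{definition}
An \emph{$\eta$-chain} from $x$ to $y$ is a sequence $x=x_0,\dots,x_T=y$ in $\R^n$, with $T\ge1$, such that each $(x_t,x_{t+1})$ is within distance $\eta$ of $G$. Let $\rho(x,y)$ be the infimum of the $\eta$ for which such a chain exists. The \emph{chain recurrent set} is $\CR=\{x\mid\rho(x,x)=0\}\subseteq B$.
\end{definition}

We write $G_0$ and $\CR_0$ for these objects for the nominal system, in which $d=0$. Let $\mathcal R_*$ be the set of $x\in\{H<0\}$ such that, for some $\eta>0$, all $\eta$-chains starting at $x$ stay in $\{H<0\}$. These are the states that stay safe under sufficiently small additional errors. Clearly $\mathcal R_*\subseteq\mathcal R_0$.

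Finally, let $\Sigma$ be the real zero set of $b\prod_jh_j\prod_{i,j}h_{i,j}$. It has measure zero. Each point of $B\setminus\Sigma$ has a neighborhood that lies in one $X_i\cap Y_i$ and meets no other $Y_{i'}$.

\section{The Limit of the Semi-definite Hierarchy}
\label{Lim}
Subsection~\ref{mono} collects facts about monotone functions. Subsection~\ref{conv} proves convergence under a dynamical condition. Subsection~\ref{rig} shows that, under two nondegeneracy conditions, a nonconstant monotone polynomial forces this dynamical condition on the nominal system. Subsection~\ref{gen} proves that the nondegeneracy conditions hold almost surely, and Subsection~\ref{dich} combines the results.

\subsection{Monotone Functions}
\label{mono}
The function $\rho$ vanishes on $G$, is $1$-Lipschitz in each variable, and satisfies $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$. Put $\bar\rho(x,y)=\min\{\rho(x,y),|x-y|\}$. The three properties give
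\begin{equation}
\label{rho}
\bar\rho(z,y)\le\bar\rho(z,x)\quad\text{and}\quad\bar\rho(x,z)\le\bar\rho(y,z)\qquad\text{for }(x,y)\in G,\ z\in\R^n.
\end{equation}
They also show that every accumulation point of an infinite forward path lies in $\CR$. The candidate for the limit of $u_r$ is
\[V_*(x)=\max\{H(z)\mid z\in B,\ \bar\rho(x,z)=0\},\qquad x\in B.\]

\begin{lemma}
\label{conley}
The following statements hold.
\begin{enumerate}
\item For each $x\in\CR$ there are $y,y'\in\CR$ with $(x,y)\in G$, $\bar\rho(y,x)=0$ and $(y',x)\in G$.
\item There is a monotone function $L$ with $L(y)<L(x)$ whenever $(x,y)\in G$ and $x\notin\CR$.
\item There are monotone functions $W_N$, $N\in\mathbb N$, that decrease pointwise to $V_*$ on $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Take $\eta$-chains from $x$ to $x$ with $\eta\to0$. Along a subsequence their second points $x_1$ converge to some $y$, and $(x,y)\in G$. Since $\bar\rho(x_1,x)\le\eta$, we have $\bar\rho(y,x)=0$, and hence $y\in\CR$. The next-to-last points give $y'$ in the same way.

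2) Let $L(x)=\int_{\R^n}\bar\rho(z,x)e^{-|z|^2}dz$. It is monotone by \eqref{rho}. Suppose $(x,y)\in G$ and $L(x)=L(y)$. Then $\bar\rho(z,x)=\bar\rho(z,y)$ for all $z$, by continuity. Taking $z=y$ gives $\bar\rho(y,x)=0$, so $x\in\CR$.

3) Let $W_N(x)=\max_{z\in B}\big(H(z)-N\bar\rho(x,z)\big)$. It is monotone by \eqref{rho}. It decreases to $V_*$ on $B$ because $B$ is compact.
\end{proof}

A path is \emph{neutral} for $w$ if $w$ is constant on it. Let $E(w)$ be the set of starting points of infinite forward paths that are neutral for $w$.

\begin{lemma}
\label{neutral}
Let $w$ be monotone and let $E(w)$ be finite. Then $\rho(x,y)=0$ implies $w(y)\le w(x)$. Moreover, $\CR\subseteq E(w)$.
\end{lemma}
\begin{proof}
Suppose $\rho(x,y)=0$ and $w(x)<w(y)$. Choose $c\in(w(x),w(y))$ outside the finite set $w(E(w))$. In an $\eta$-chain from $x$ to $y$, let $x_s$ be the last point with $w(x_s)\le c$. For $\eta\le1$ all chains lie in a fixed compact set. By uniform continuity, the largest possible increase of $w$ in one step tends to zero with $\eta$. So the number of steps after $x_s$ tends to infinity.

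A diagonal subsequence of the sequences $(x_s,x_{s+1},\dots)$ therefore converges to an infinite path $(z_0,z_1,\dots)$ with $w(z_0)\le c$ and $w(z_t)\ge c$ for $t\ge1$. By monotonicity, $w=c$ on this path. This contradicts the choice of $c$.

Now let $x\in\CR$, and let $y$ be as in Lemma~\ref{conley}. By the first part, $w(x)\le w(y)\le w(x)$. Repeating this step from $y$ gives an infinite neutral path, so $x\in E(w)$.
\end{proof}

\subsection{Convergence}
\label{conv}
The next condition allows attracting, repelling and saddle cycles, and disturbances that vanish on them.

\begin{definition}
\label{fhr}
The system has \emph{finite hyperbolic recurrence} if $P=\CR$ is finite and disjoint from $\Sigma$, and there are a permutation $\sigma$ of $P$ and quadratic forms $Q_p$, possibly indefinite, such that for each $p\in P\cap X_i$:
\begin{enumerate}
\item $f_i(p,d)=\sigma(p)$ for all $d\in\R^{m_i}$;
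\item $Q_{\sigma(p)}(\partial_xf_i(p,d)v)<Q_p(v)$ for all $v\ne0$ and $d\in D_i$.
\end{enumerate}
\end{definition}

Assume this condition. By the mean value formula and compactness of $D_i$, there are $c_0>0$ and disjoint closed balls $U_p\subseteq B\setminus\Sigma$, centered at the points $p\in P$, such that
\begin{equation}
\label{local}
Q_p(x-x')-Q_{\sigma(p)}\big(f_i(x,d)-f_i(x',d)\big)\ge c_0|x-x'|^2
\end{equation}
for $p\in P\cap X_i$, $x,x'\in U_p$ and $d\in D_i$. Put $\pi(x)=\prod_{p\in P}|x-p|^2$, with $\pi=1$ if $P$ is empty.

\begin{lemma}
\label{approx}
Assume finite hyperbolic recurrence. For every monotone $w$ and every $\epsilon>0$ there are a polynomial $u$ and a constant $c>0$ such that $|u-w|<\epsilon$ on $B$, $u\circ\sigma=u$ and $\nabla u=0$ on $P$, and
\begin{equation}
\label{strict}
u(x)-u(y)\ge c\,\pi(x)\qquad\text{for all }(x,y)\in G.
\end{equation}
\end{lemma}
\begin{proof}
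We modify $w$ three times. Each change can be made arbitrarily small on $B$.

First let $w_1=w+\theta_1L$, with $\theta_1>0$ small. It decreases strictly along every transition that starts outside $P$. Being monotone, it is constant on each cycle of $\sigma$.

Next, let $Q$ be a bounded continuous function equal to $Q_p(\cdot-p)$ on each $U_p$. Choose an open neighborhood $U\subseteq\bigcup_pU_p$ of $P$ such that transitions starting in $U\cap U_p$ end in $U_{\sigma(p)}$. By \eqref{local}, these transitions satisfy $Q(x)-Q(y)\ge c_0|x-p|^2$. By compactness, the transitions starting outside $U$ satisfy $w_1(x)-w_1(y)\ge\kappa$ for some $\kappa>0$. Let $\phi:\R\to\R$ be continuous, nondecreasing, constant near each point of $w_1(P)$, and within a small distance less than $\kappa/4$ of the identity. Put
\[w_2=\phi\circ w_1+\theta_2Q,\qquad\theta_2>0,\quad\theta_2\sup|Q|<\kappa/8.\]
Along a transition, $w_2$ drops by at least $\kappa/4$ if $x\notin U$, and by at least $\theta_2c_0|x-p|^2$ if $x\in U\cap U_p$. Hence $w_2(x)-w_2(y)\ge2c\,\pi(x)$ on $G$ for some $c>0$. Near $p$, the function $w_2$ is a constant plus $\theta_2Q_p(\cdot-p)$.

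Finally, let $K$ be a closed ball with $G\subseteq K\times K$. By Hermite interpolation there is a polynomial $v_0$ with the same derivatives as $w_2$ up to order two at each point of $P$. Then $(w_2-v_0)/\pi$ extends continuously to $K$. Approximate it within $\theta_3$ on $K$ by a polynomial $v$, and put $u=v_0+\pi v$. Then $|u-w_2|\le\theta_3\pi$ on $K$, and $u$ has the same values and gradients as $w_2$ on $P$. There is a constant $C$ with $\pi(y)\le C\pi(x)$ on $G$: near $P$ this follows from $f_i(p,d)=\sigma(p)$, and elsewhere from compactness. So \eqref{strict} holds once $\theta_3(1+C)\le c$.
\end{proof}

The polynomials $u-u\circ f_i$ have zeros, so Putinar's theorem \cite{Putinar} does not apply to them. We use its matrix form, due to Scherer and Hol \cite{SH}. Let $c_1,\dots,c_l$ generate an Archimedean quadratic module. Then every symmetric polynomial matrix that is positive definite on $\{c_j\ge0\ \forall j\}$ can be written as $N_0^\top N_0+\sum_jc_jN_j^\top N_j$, with polynomial matrices $N_j$.

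\begin{lemma}
\label{sos}
Let $\mathcal M\subseteq\R[x,d]$ be a finitely generated Archimedean quadratic module, and let $S$ be the set on which its generators are nonnegative. Let $P\subset\R^n$ be finite. Suppose that $q\in\R[x,d]$ satisfies:
\begin{enumerate}
\item $q(p,\cdot)$ and $\nabla_xq(p,\cdot)$ vanish identically for $p\in P$;
\item $q(x,d)>0$ for $(x,d)\in S$ with $x\notin P$;
\item $\nabla_x^2q(p,d)$ is positive definite for $(p,d)\in S$ with $p\in P$.
\end{enumerate}
Then $q\in\mathcal M$.
\end{lemma}
\begin{proof}
Let $\mathfrak m_p\subset\R[x]$ be the maximal ideal of $p$. Let $\gamma$ be a column vector of generators of $I=\prod_{p\in P}\mathfrak m_p$. Distinct $\mathfrak m_p$ are comaximal, so $\bigcap_p\mathfrak m_p^2=I^2$ and $I\cap\mathfrak m_p^2=\mathfrak m_pI$. By 1), we can write $q=\gamma^\top M\gamma$ with a symmetric polynomial matrix $M(x,d)$.

Let $s_1,\dots,s_N$ generate the $\R[x]$-module of polynomial vectors $s$ with $s^\top\gamma=0$. Put $T=\sum_js_js_j^\top$. Then $\gamma^\top T\gamma=0$, and $\ker T(x)$ is orthogonal to $s(x)$ for every $s$ in this module. We claim that $M(x,d)$ is positive definite on $\ker T(x)$ for all $(x,d)\in S$.

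If $x\notin P$, then $\gamma(x)\ne0$. The module contains the vectors $\gamma_je_l-\gamma_le_j$, where the $e_j$ are the coordinate vectors. So $\ker T(x)\subseteq\R\gamma(x)$, and the claim follows from 2).

Let $x=p\in P$, and let $\xi$ be orthogonal to the range of $D\gamma(p)$. Then $\xi^\top\gamma\in I\cap\mathfrak m_p^2=\mathfrak m_pI$. Thus $\xi^\top\gamma=a^\top\gamma$ for a polynomial vector $a$ with $a(p)=0$. The vector $\xi-a$ lies in the module and has value $\xi$ at $p$. Therefore $\ker T(p)$ lies in the range of $D\gamma(p)$. Since
\[(D\gamma(p)v)^\top M(p,d)\,D\gamma(p)v=\tfrac12v^\top\nabla_x^2q(p,d)\,v,\]
the claim follows from 3).

By compactness of $S$ and of the unit sphere, $M+tT$ is positive definite on $S$ for large $t$. Apply the theorem of Scherer and Hol to this matrix, and multiply by $\gamma^\top$ on the left and by $\gamma$ on the right.
\end{proof}

\begin{theorem}
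\label{thm:conv}
Assume finite hyperbolic recurrence.
\begin{enumerate}
\item Every monotone function is a uniform limit on $B$ of polynomials $u$ with $u-u\circ f_i\in\mathcal M_i$ for all $i$.
\item $u_r\to V_*$ in $L^1(B)$, and $\vol(\mathcal R_*\setminus S_r)\to0$.
\item If the system is undisturbed and no $\det Dg_i$ vanishes identically, then $\vol(\mathcal R_0\setminus S_r)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take $u$ from Lemma~\ref{approx}. Apply Lemma~\ref{sos} to $q=u-u\circ f_i$, with $S=Y_i\times D_i$ and the finite set $P\cap Y_i$. Its first hypothesis holds because $u\circ\sigma=u$ and $\nabla u=0$ on $P$. The other two follow from \eqref{strict}, since the points of $P\cap Y_i$ are interior to $Y_i$.

2) Let $u$ be feasible and $\theta>0$. Then $E(u+\theta L)\subseteq P$. By Lemma~\ref{neutral}, after letting $\theta\to0$, we have $u(x)\ge u(z)$ whenever $\bar\rho(x,z)=0$. Since $u\ge H$ on $B$, it follows that $u\ge V_*$ on $B$.

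Conversely, use 1) to approximate $W_N+2\epsilon$ within $\epsilon$. The resulting polynomial exceeds $H$ on $B$, so it is feasible by Putinar's theorem. Its cost is at most $\int_BW_N+3\epsilon\vol(B)$. Letting $N\to\infty$ and $\epsilon\to0$ gives $\int_B(u_r-V_*)\to0$. The integrand is nonnegative, so the convergence is in $L^1$. For $\tau>0$, Markov's inequality gives
\[\vol(\{V_*\le-\tau\}\setminus S_r)\le\tau^{-1}\|u_r-V_*\|_{L^1(B)}\to0.\]
As $\mathcal R_*\subseteq\{V_*<0\}$, this proves 2).

3) It suffices to show that $\vol(\mathcal R_0\setminus\mathcal R_*)=0$. Let $N_p$ be the compact set of states whose trajectory satisfies $x_t\in U_{\sigma^t(p)}$ for all $t\ge0$. For $x,x'\in N_p$, the numbers $Q_{\sigma^t(p)}(x_t-x_t')$ are bounded, and by \eqref{local} they drop by at least $c_0|x_t-x'_t|^2$ at step $t$. So they decrease to zero, and $Q_p(x-x')\ge0$. If $Q_p(v)<0$ for some $v$, then $N_p$ meets each line parallel to $v$ at most once, and hence has measure zero.

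Preimages of null sets under the $g_i$ are null. So for almost every $x\in\mathcal R_0$, the trajectory $(x_t)$ avoids $\Sigma$ and every $N_p$ for which $Q_p$ takes a negative value. Fix such an $x$. Then $H(x_t)<0$ for all $t$. All accumulation points of the trajectory lie in $P$, so it converges to a cycle $O$ of $\sigma$. We have $O\subseteq X\setminus\Sigma\subseteq\{H<0\}$. The trajectory enters $N_p$ for every $p\in O$, so these forms $Q_p$ are positive semidefinite. By Definition~\ref{fhr} they are then positive definite.

For small $\tau>0$, the set $O_\tau=\bigcup_{p\in O}\{z\mid Q_p(z-p)\le\tau\}$ lies in $\{H<0\}$ and in the interior of $\bigcup_pU_p$. By \eqref{local} it is mapped into its own interior, so $\eta$-chains cannot leave it when $\eta$ is small. Some $x_T$ lies in the interior of $O_\tau$. Near each of $x_0,\dots,x_{T-1}$, the set $G$ is the graph of a continuous map. Hence for small $\eta$ every $\eta$-chain from $x$ stays close to the trajectory up to time $T$, and then stays in $O_\tau$. Thus $x\in\mathcal R_*$.
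\end{proof}

\subsection{Rigidity of Monotone Polynomials}
\label{rig}
We now prove a converse. A \emph{word} is a composition $g_{i_\ell}\circ\dots\circ g_{i_1}$ with $\ell\ge1$, regarded as a map of $\C^n$. We use two conditions on the nominal system.
\begin{itemize}
\item[(A)] Each $g_i:\C^n\to\C^n$ has finite fibers, and no nonconstant polynomial $u$ satisfies $u\circ g_i=u$. No word maps an irreducible algebraic set $Z\subset\C^n$ with $1\le\dim Z\le n-1$ into itself.
\item[(H)] Every cycle of $G_0$ avoids $\Sigma$, and the product of the Jacobians of the active modes along it has no eigenvalue of modulus one.
\end{itemize}
Neither condition limits the number of cycles or excludes chaotic behavior.

\begin{lemma}
\label{finite}
Assume (A), and let $S\subset\C^n$ not be Zariski dense. If $S\subseteq\bigcup_ig_i^{-1}(S)$ or $S\subseteq\bigcup_ig_i(S)$, then $S$ is finite.
\end{lemma}
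\begin{proof}
Suppose that $S$ is infinite. Its Zariski closure $Z$ has dimension $e$ with $1\le e\le n-1$. Form a directed graph on the $e$-dimensional components of $Z$, with an edge $Z'\to Z''$ when $g_i(Z')\subseteq Z''$ for some $i$. Since $g_i$ has finite fibers, the closure of the image of an irreducible algebraic set is irreducible of the same dimension.

In the first case $Z\subseteq\bigcup_ig_i^{-1}(Z)$. Each component lies in one of these closed sets, so every vertex has an outgoing edge. In the second case $Z$ is covered by the closures of the images of its components. Each $e$-dimensional component equals one of these closures, so every vertex has an incoming edge. In both cases the graph has a directed cycle, which contradicts (A).
\end{proof}

\begin{lemma}
\label{hyp}
If (H) holds and $\CR_0$ is finite, then $\CR_0$ is the union of the cycles of $G_0$, and the nominal system has finite hyperbolic recurrence.
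\end{lemma}
\begin{proof}
Every cycle lies in $\CR_0$. Conversely, each $x\in\CR_0$ has an infinite backward path in $\CR_0$, by Lemma~\ref{conley}. Some point repeats, so $x$ is reachable from a cycle. Points of a cycle lie outside $\Sigma$ and have only one successor. Hence $x$ lies on that cycle, and the successor map is a permutation $\sigma$ of $\CR_0$.

Let $(p_t)_{t\in\mathbb Z}$ run periodically through a cycle, and let $A_t$ be the Jacobian at $p_t$. Split $\R^n=E^s_t\oplus E^u_t$ into the spectral subspaces of the product over one period starting at $t$, for the eigenvalues inside and outside the unit circle. Then $A_t$ maps $E_t^s$ into $E^s_{t+1}$, and maps $E^u_t$ isomorphically onto $E^u_{t+1}$. For $v=v^s+v^u$, let $v^s_j$ be the $j$-th forward image of $v^s$, and let $v^u_{-j}$ be the $j$-th backward image of $v^u$ within the spaces $E^u$. Both decay exponentially. The forms
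\[Q_{p_t}(v)=\sum_{j\ge0}|v^s_j|^2-\sum_{j\ge1}|v^u_{-j}|^2\]
satisfy $Q_{p_t}(v)-Q_{p_{t+1}}(A_tv)=|v^s|^2+|v^u|^2$.
\end{proof}

\begin{theorem}
\label{thm:rig}
Assume (A), and suppose that a nonconstant monotone polynomial exists. Then $\CR_0$ is finite. If (H) also holds, then $f_i(p,d)=g_i(p)$ for all $p\in\CR_0\cap X_i$ and all $d\in\R^{m_i}$.
\end{theorem}
\begin{proof}
Let $u$ be such a polynomial. It is also monotone for $G_0\subseteq G$. Let $E^+$ be the set of starting points of infinite forward paths of $G_0$ that are neutral for $u$. Let $E^-$ be the set of endpoints of infinite backward paths with the same property. By (A), each $Z_i=\{u\circ g_i=u\}$ is a proper algebraic subset of $\C^n$. We have $E^+\subseteq\bigcup_iZ_i$ and $E^-\subseteq\bigcup_ig_i(Z_i)$, so neither set is Zariski dense. Both are finite by Lemma~\ref{finite}. Lemma~\ref{neutral}, applied to $G_0$, shows that $\CR_0$ is finite.

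Now assume (H), and let $p\in\CR_0\cap X_i$. Let $(p_t)_{t\in\mathbb Z}$ be the cycle through $p_0=p$, with active modes $i_t$. We disturb it once, at time zero. Let $\mathcal E$ be the Banach space of sequences $\mathbb Z\to\R^n$ that tend to zero at both ends, with the supremum norm. Consider the smooth map $\Psi:\mathcal E\times\R^{m_i}\to\mathcal E$ given by
\[\Psi(\xi,d)_t=p_{t+1}+\xi_{t+1}-f_{i_t}(p_t+\xi_t,d_t),\qquad d_0=d,\quad d_t=0\ \text{ for }t\ne0.\]
We have $\Psi(0,0)=0$, and the derivative in $\xi$ at this point is $\xi\mapsto(\xi_{t+1}-A_t\xi_t)_t$. This operator is invertible. In the splitting of Lemma~\ref{hyp}, its inverse sums the exponentially decaying contributions from the past on $E^s$ and from the future on $E^u$. The implicit function theorem gives a continuous solution $\xi(d)$ of $\Psi=0$ for small $d$, with $\xi(0)=0$.

For small $d$, the sequence $x_t=p_t+\xi_t(d)$ is a path of $G$, because the cycle avoids $\Sigma$ and $0$ is interior to $D_i$. Along it $u$ is nonincreasing and tends to $u(p)$ at both ends. So the path is neutral, which gives $x_0\in E^-$ and $x_1\in E^+$. These sets are finite and $x_0,x_1$ depend continuously on $d$. Hence $x_0=p_0$ and $x_1=p_1$ for all small $d$. The polynomial identity $f_i(p,d)=g_i(p)$ thus holds near $d=0$, and therefore everywhere.
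\end{proof}

\begin{remark}
\label{explicit}
Condition (A) holds for every scalar system whose nominal modes have degree at least two. It also holds for a single H\'enon map, since no iterate of such a map has an invariant algebraic curve \cite{BS}.
\end{remark}

\subsection{Generic Systems}
\label{gen}
Fix $\delta\ge2$ and a countable field $\mathbb K\subset\R$. Consider tuples $(g_1,\dots,g_k)$ of polynomial maps of degree at most $\delta$. A tuple is \emph{generic} if all its coefficients are algebraically independent over $\mathbb K$. The other real tuples lie in countably many algebraic hypersurfaces, and so form a null set.

We use the following consequence of Fakhruddin's theorem \cite{Fak}. For all $N\ge1$ and $\delta\ge2$ there is an endomorphism of $\PP^N(\C)$, given by forms of degree $\delta$, whose only periodic irreducible subvarieties are points and $\PP^N$.

\begin{theorem}
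\label{thm:gen}
A generic real tuple satisfies (A). Moreover, if $p$ is a real fixed point of a word $F$, then $DF(p)$ has no eigenvalue of modulus one, and $\chi(p)\ne0$ for every nonzero $\chi\in\mathbb K[x]$. In particular, (H) holds if $\mathbb K$ contains the coefficients of $b$, the $h_j$ and the $h_{i,j}$.
\end{theorem}
\begin{proof}
Call a complex tuple \emph{regular} if the homogeneous part of degree $\delta$ of each $g_i$ vanishes only at the origin. This is the nonvanishing of resultants, so a generic tuple is regular. For a regular tuple, a word $F$ of length $\ell$ has degree $\Delta=\delta^\ell$, and its top homogeneous part $F^\tp$ vanishes only at the origin. Hence $|F(x)|\ge c|x|^\Delta$ for large $|x|$, with constants that are locally uniform in the tuple. It follows that $F$ is proper, has finite fibers, and extends to an endomorphism of $\PP^n$, and that its fixed points are locally uniformly bounded. Also $F^\tp$ is surjective, so $\deg(u\circ F)=\Delta\deg u$. This proves the first sentence of (A).

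Any two generic complex tuples are related by a field automorphism of $\C$ that fixes $\mathbb K$. Generic tuples are dense in the Euclidean topology. So \emph{every complex tuple is a limit of conjugates of the given one} under such automorphisms. We use this in Steps 1--3.

\emph{Step 1: fixed points.} Suppose that $\chi\cdot\det(DF\otimes DF-\mathrm{Id})$ vanishes at some fixed point of $F$. The same is then true for the corresponding word of every conjugate tuple. Since fixed points stay bounded, it is true for every regular tuple.

Take the tuple in which every map has coordinates $a_l+(x_l-a_l)^\delta$. The fixed points of its word are the points $a+z$, where each $z_l$ is zero or a $(\Delta-1)$-th root of unity. The eigenvalues there are $0$ and $\Delta$, so the determinant is nonzero. For a suitable $a$, the polynomial $\chi$ is nonzero at all these points. This is a contradiction. If a real matrix $A$ has an eigenvalue $\lambda$ of modulus one, then $A\otimes A$ has the eigenvalue $\lambda\bar\lambda=1$. The claims about fixed points follow.

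It remains to exclude invariant algebraic sets, so let $n\ge2$.

\emph{Step 2: sets of dimension at least two.} Suppose $F(Z)\subseteq Z$, where $Z$ is irreducible of dimension $e$ with $2\le e\le n-1$. The closure of $Z$ meets the hyperplane at infinity $\PP^{n-1}$ in an algebraic set of pure dimension $e-1$. This set is invariant under the map induced by $F^\tp$. Each conjugate tuple has such an invariant set, of the same dimension and degree.

Let the conjugates converge to a tuple all of whose top parts induce Fakhruddin's endomorphism $\Phi$ of $\PP^{n-1}$. By compactness of the Chow variety, a subsequence of the invariant sets converges in the Hausdorff metric to an algebraic set of pure dimension $e-1$. The limit is mapped into itself by $\Phi^\ell$. Since $\Phi$ is finite, one of its components is periodic. This is impossible, because $1\le e-1\le n-2$.

\emph{Step 3: if $a\ne0$ and $F^\tp(a)$ is parallel to $a$, then $DF^\tp(a)$ is invertible.} If this failed, it would fail for every conjugate. Normalizing $|a|=1$ and taking limits, it would fail for every regular tuple. By Euler's identity, $DF^\tp(a)$ is invertible exactly when the induced map of $\PP^{n-1}$ is locally biholomorphic at $[a]$. So it suffices to find an endomorphism of $\PP^{n-1}$ of degree $\delta$ with no periodic critical point.

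Let $\zeta\ne1$ be a $\delta$-th root of unity, and let $\psi(z)=1+(\zeta-1)z^{-\delta}$. Its critical points are $0$ and $\infty$. They are not periodic, since $0\mapsto\infty\mapsto1\mapsto\zeta\mapsto\zeta$. Identify $\PP^{n-1}$ with the space of unordered $(n-1)$-tuples of points of $\PP^1$. Then $\psi$ induces an endomorphism of $\PP^{n-1}$ given by forms of degree $\delta$. The entries of a periodic tuple are periodic points of $\psi$. The map $\psi$ is injective on its periodic points and locally biholomorphic at each of them. So the induced map is locally biholomorphic at every periodic tuple.

\emph{Step 4: invariant curves are lines or conics.} Let $C$ be an irreducible curve with $F(C)\subseteq C$. Let $\widetilde C$ be the normalization of its projective closure, with genus $\mathsf g$. Let $\varphi:\widetilde C\setminus J\to C$ be the normalization map, where $J$ is its finite nonempty set of poles. The map $F$ lifts to a nonconstant map $q:\widetilde C\to\widetilde C$ with
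\begin{equation}
\label{semi}
F\circ\varphi=\varphi\circ q.
\end{equation}
Composition with $F$ multiplies pole orders by $\Delta$. Hence $q^{-1}(J)=J$, and $q$ permutes $J$. Replace $F$ by an iterate, which is again a word, so that $q$ fixes each point of $J$. Each such point is then its own only preimage and has local degree $\Delta$. Thus $\deg q=\Delta$, and the Riemann--Hurwitz formula gives $(2-2\mathsf g)(\Delta-1)\ge|J|(\Delta-1)$. So $\widetilde C=\PP^1$ and $|J|\le2$.

Near a point of $J$, B\"ottcher's theorem gives a coordinate $z$ in which this point is $\infty$ and $q(z)=z^\Delta$. Expand $\varphi(z)=\sum_{j\le\nu}a_jz^j$, with $\nu\ge1$ and $a_\nu\ne0$. The leading terms of \eqref{semi} give $F^\tp(a_\nu)=a_\nu$.

We claim that $\nu=1$. Suppose $\nu>1$. Since $\varphi$ is injective outside a finite set, some exponent with a nonzero coefficient is not divisible by $\nu$. Let $j<\nu$ be the largest one. The coefficient of $z^{\nu(\Delta-1)+j}$ in $F(\varphi(z))$ is then $DF^\tp(a_\nu)a_j$, which is nonzero by Step 3. But every exponent in $\varphi(z^\Delta)$ is either divisible by $\nu$ or at most $\Delta j<\nu(\Delta-1)+j$. This contradiction proves the claim.

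With $\nu=1$, the coefficients of $z^\Delta$ and $z^{\Delta-1}$ in \eqref{semi} give
\begin{equation}
\label{asym}
F^\tp(a_1)=a_1,\qquad DF^\tp(a_1)\,a_0+F^{\mathrm{sub}}(a_1)=0,
\end{equation}
where $F^{\mathrm{sub}}$ is the homogeneous part of degree $\Delta-1$. If $|J|=1$, then $\varphi$ has a single simple pole. So $C$ is a line, namely $a_0+\C a_1$. If $|J|=2$, there is a global coordinate with $J=\{0,\infty\}$ and $q(z)=z^\Delta$. Then $\varphi(z)=a_1z+a_0+a_{-1}/z$, and also $F^\tp(a_{-1})=a_{-1}$.

\emph{Step 5: there are no invariant curves.} Let $\mathbb L$ be the algebraic closure in $\C$ of the field generated by the coefficients of the $g_i$ other than their constant terms. Since $\delta\ge2$, induction on the length of $F$ shows that $F^\tp$ and $F^{\mathrm{sub}}$ have coefficients in $\mathbb L$. The equation $F^\tp(a)=a$ has finitely many solutions, so they lie in $\mathbb L^n$. By \eqref{asym} and Step 3, $a_0\in\mathbb L^n$ as well. Thus every irreducible curve that is invariant under a word is defined over $\mathbb L$.

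Let $C$ be such a curve, and let $g_i$ be the first map applied in its word. The curve $C'=g_i(C)$ is invariant under a cyclic shift of that word, so it too is defined over $\mathbb L$. Choose $x\in C\cap\mathbb L^n$. Then $y=g_i(x)-g_i(0)$ lies in $\mathbb L^n$, and $g_i(0)$ lies on the curve $C'-y$, which is defined over $\mathbb L$. But the $n\ge2$ coordinates of $g_i(0)$ are algebraically independent over $\mathbb L$. This contradiction completes the proof.
\end{proof}

\subsection{The Dichotomy}
\label{dich}
We can now state the main result.

\begin{theorem}
\label{main}
Fix the partition, the safe set, the ball and a degree $\delta\ge2$. Almost every tuple of nominal modes of degree at most $\delta$ satisfies (A) and (H). For any tuple that satisfies (A) and (H), let $f_i$ be arbitrary polynomial maps with $f_i(\cdot,0)=g_i$, and consider the condition
\begin{itemize}
\item[(C)] $\CR_0$ is finite, and $f_i(p,\cdot)$ is constant for every $i$ and every $p\in\CR_0\cap X_i$.
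\end{itemize}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item If (C) fails, then every monotone polynomial is constant and $S_r=\emptyset$ for all $r$, however small the sets $D_i$ are.
\item If (C) holds and the system is undisturbed, then $S_r\subseteq\mathcal R_0$ and $\vol(\mathcal R_0\setminus S_r)\to0$.
\item If (C) holds, there is $\epsilon_0>0$ such that the system has finite hyperbolic recurrence whenever all $D_i$ lie in $\{|d|\le\epsilon_0\}$. In that case $u_r\to V_*$ in $L^1(B)$, $S_r\subseteq\mathcal R_0$, and $\vol(\mathcal R_*\setminus S_r)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:gen}, and 1) is Theorem~\ref{thm:rig}. A polynomial map of $\C^n$ with finite fibers has a Jacobian determinant that is not identically zero. So 2) follows from Lemma~\ref{hyp} and Theorem~\ref{thm:conv}.

For 3), let $P=\CR_0$. Lemmas~\ref{hyp} and~\ref{approx}, applied to the nominal system, give a polynomial $u$ with $\nabla u=0$ on $P$ and $u-u\circ g_i\ge c\,\pi$ on $Y_i$. Regard $u(f_i(x,d))-u(g_i(x))$ as a polynomial in $d$. It has no constant term. By (C), each of its coefficients vanishes together with its gradient on $P\cap Y_i$. Hence there is $c'>0$ with
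\[|u(f_i(x,d))-u(g_i(x))|\le c'|d|\,\pi(x)\qquad\text{for }x\in Y_i,\ |d|\le1.\]
If $\epsilon_0<\min\{1,c/c'\}$, then $u$ is monotone for $G$ and decreases strictly along transitions that start outside $P$. Lemma~\ref{neutral} gives $\CR\subseteq P$, and so $\CR=P$. The strict inequalities for the forms $Q_p$ persist after $\epsilon_0$ is reduced further. Theorem~\ref{thm:conv} now applies.
\end{proof}

Condition (C) need not be checked separately, because a nonempty output proves it.

\begin{corollary}
\label{once}
Let an undisturbed system satisfy (A) and (H). If $S_r\ne\emptyset$ for one $r$, then $\vol(\mathcal R_0\setminus S_r)\to0$ as $r\to\infty$. Moreover, every trajectory that stays in $B$ then converges to one of finitely many cycles.
\end{corollary}
\begin{proof}
Case 1) of Theorem~\ref{main} is excluded, so case 2) applies. The accumulation points of a trajectory in $B$ lie in $\CR_0$, which is a finite union of cycles near which the dynamics is continuous.
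\end{proof}

\begin{corollary}
\label{dist}
Let $\delta\ge2$ and let $m_i\ge1$ for all $i$. For almost every tuple $(f_1,\dots,f_k)$ of degree at most $\delta$ in $(x,d)$, and all disturbance sets for which Assumption~\ref{ass} holds, $S_r=\emptyset$ for every $r$.
\end{corollary}
\begin{proof}
Let $\mathbb K$ be generated by the coefficients of $b$, the $h_j$ and the $h_{i,j}$, together with the coefficients of those monomials of the $f_i$ that involve $d$. For almost every tuple, the nominal modes are generic over $\mathbb K$, and each matrix $\partial_df_i(x,0)$ has a nonzero entry $\chi_i\in\mathbb K[x]$. By Theorem~\ref{thm:gen}, no $\chi_i$ vanishes at a point of a nominal cycle. By Lemma~\ref{hyp}, (C) can therefore hold only if $\CR_0=\emptyset$. In that case no nominal trajectory stays in $B$, and $S_r\subseteq\mathcal R_0=\emptyset$. Otherwise case 1) of Theorem~\ref{main} applies.
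\end{proof}

\begin{remark}
\label{rational}
Tuples with rational coefficients are not generic, but at each fixed order the obstruction from infinite recurrence holds outside a single algebraic hypersurface. To see this, consider the complex triples $(g,u,x)$, with $\deg u\le2r$, for which $u$ is constant along some sequence of $T$ steps of the modes starting at $x$. They form algebraic sets defined over $\mathbb Q$ that decrease with $T$, so they stabilize. For generic $g$ and nonconstant $u$, the fiber of the stable set over $(g,u)$ is finite by Lemma~\ref{finite}. The tuples $g$ for which some nonconstant $u$ has an infinite fiber form a constructible set over $\mathbb Q$ that misses the generic tuples. This set lies in a hypersurface. Outside it, Lemma~\ref{neutral} shows that an infinite $\CR_0$ forces $S_r=\emptyset$.
\end{remark}

\section{Examples}
\label{ex}
The statements in this section are exact and do not rest on numerical computation. In the first two examples there is one mode, and $X=[-a,a]$ is described by $h_1=x^2-a^2$.

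\begin{example}
Let $g(x)=x^2+c$ with $-1.8<c<-1.75$, and let $X=[-1.9,1.9]$ and $B=[-2,2]$. Then $g(X)\subset(-1.8,1.86)$, so $\mathcal R_0=X$. Since $c<-7/4$, the map has an orbit of period three. By Sharkovskii's theorem it has infinitely many cycles, and they all lie in $B$. By Remark~\ref{explicit} and Theorem~\ref{thm:rig}, $S_r=\emptyset$ for every $r$. The same holds for all nearby quadratic polynomials.

The planar map $(x,y)\mapsto(x^2+c,y/2)$ also has infinitely many cycles, but $y^2$ is monotone for it. So (A) cannot be dropped from Theorem~\ref{thm:rig}.
\end{example}

\begin{example}
Let $g(x)=x^2$, $X=[-\frac12,\frac12]$ and $D=[-\epsilon,\epsilon]$ with $0<\epsilon\le0.1$. For both $f=x^2+d$ and $f=x^2+dx$ we have $\mathcal R_0=X$, and $\mathcal R_*$ is the interior of $X$. Lemma~\ref{neutral}, applied to $w(x)=-\big||x|-1\big|$, shows that $\CR_0$ is finite. For the two balls below, (A) and (H) hold and $\CR_0=\{0,1\}\cap B$.

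For $f=x^2+dx$ and $B=[-\frac34,\frac34]$, condition (C) holds, so $S_r$ converges in measure to $X$ when $\epsilon$ is small. For the same system and $B=[-2,2]$, the disturbance moves the repelling fixed point $1$, and $S_r=\emptyset$ for all $r$ and $\epsilon$. The choice of the auxiliary ball therefore decides the outcome, through a point outside the safe set. For $f=x^2+d$, the output is empty with either ball.
\end{example}

\begin{example}
The second example of \cite{XZ} has the safe set $X=\{x^2+y^2\le0.8\}$. On a region that contains the half-plane $x<0$, its mode is
\[f_1(x,y,d)=\big(x,\ (0.5+d)x-0.1y\big),\qquad|d|\le0.1.\]
This mode violates (A), but the same obstruction can be seen directly. Fix $x\in(-0.5,0)$ and put $y_0=5x/11$. If $|y-y_0|$ and $|y'-y_0|$ are at most $|x|/11$, then the admissible disturbance
\[d=\frac{(y'-y_0)+0.1(y-y_0)}{x}\]
takes $(x,y)$ to $(x,y')$. Both points lie in $X$, and their roles can be exchanged. So a monotone polynomial $u$ has $\partial u/\partial y=0$ on an open set, and hence depends only on $x$.

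The point $(-\sqrt{0.8},0)$ leaves $X$ in one step, so $B$ is a strictly larger disk than $X$. Every vertical line through $X$ therefore meets $B\setminus X$, where a feasible $u$ is positive. Thus $S_r=\emptyset$ at every order. The nonempty sets reported for this example in \cite{XZ} may well be safe, but they cannot come from exactly feasible points of \eqref{sdp} for the system as printed.
\end{example}

\section{Conclusion and Future Work}
\label{con}
For almost every undisturbed switched system with modes of degree at most $\delta$, where $\delta\ge2$, the undiscounted semi-definite hierarchy either converges in measure to the maximal invariant set or returns nothing. Finiteness of the chain recurrent set in the ball decides between the two. Disturbances that range over a neighborhood of their nominal value are compatible with a nonempty output only if they vanish on all nominal cycles in the ball.

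Several cases remain open. With disturbances we have identified the limit $V_*$ only under finite hyperbolic recurrence, which (C) guarantees for small disturbance sets, and we have not shown that $\mathcal R_*$ has the same measure as $\mathcal R_0$. Theorem~\ref{thm:gen} does not cover affine modes, modes of different degrees, or families with a prescribed sparsity pattern. It would also be of interest to prove the corresponding dichotomy for polynomial vector fields.

\begin{thebibliography}{99}
\bibitem{AKP} A.~A. Ahmadi, M.~Krstic, and P.~A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. In \emph{Proc. IEEE CDC-ECC}, 2011.
\bibitem{Akin} E.~Akin. \emph{The General Topology of Dynamical Systems}. American Mathematical Society, 1993.
\bibitem{BS} E.~Bedford and J.~Smillie. Polynomial diffeomorphisms of $\C^2$: currents, equilibrium measure and hyperbolicity. \emph{Invent. Math.}, 103, 1991.
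\bibitem{BSS} S.~Burgdorf, C.~Scheiderer, and M.~Schweighofer. Pure states, nonnegative polynomials and sums of squares. \emph{Comment. Math. Helv.}, 87, 2012.
\bibitem{Conley} C.~Conley. \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.
\bibitem{Fak} N.~Fakhruddin. The algebraic dynamics of generic endomorphisms of $\PP^n$. \emph{Algebra Number Theory}, 8(3), 2014.
\bibitem{JP} M.~Jones and M.~M. Peet. Converse Lyapunov functions and converging inner approximations to maximal regions of attraction of nonlinear systems. In \emph{Proc. IEEE CDC}, 2021.
\bibitem{Kaloshin} V.~Yu. Kaloshin. An extension of the Artin--Mazur theorem. \emph{Ann. of Math.}, 150, 1999.
\bibitem{KHJ} M.~Korda, D.~Henrion, and C.~N. Jones. Convex computation of the maximum controlled invariant set for polynomial control systems. \emph{SIAM J. Control Optim.}, 52(5), 2014.
\bibitem{Marshall} M.~Marshall. Representations of non-negative polynomials having finitely many zeros. \emph{Ann. Fac. Sci. Toulouse Math.}, 15, 2006.
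\bibitem{Meyer} K.~R. Meyer. Energy functions for Morse Smale systems. \emph{Amer. J. Math.}, 90, 1968.
\bibitem{OTH} A.~Oustry, M.~Tacchi, and D.~Henrion. Inner approximations of the maximal positively invariant set for polynomial dynamical systems. arXiv:1903.04798, 2019.
\bibitem{Pageault} P.~Pageault. Conley barriers and their applications: chain-recurrence and Lyapunov functions. \emph{Topology Appl.}, 156, 2009.
\bibitem{Peet} M.~M. Peet. Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions. \emph{IEEE Trans. Automat. Control}, 54(5), 2009.
\bibitem{PJP} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Trans. Automat. Control}, 52(8), 2007.
\bibitem{PR} S.~Prajna and A.~Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. \emph{SIAM J. Control Optim.}, 46(3), 2007.
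\bibitem{Putinar} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.}, 42(3), 1993.
\bibitem{SH} C.~W. Scherer and C.~W.~J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. \emph{Math. Program.}, 107, 2006.
\bibitem{WS} R.~Wisniewski and C.~Sloth. Converse barrier certificate theorems. \emph{IEEE Trans. Automat. Control}, 61(5), 2016.
\bibitem{Xie} J.~Xie. Algebraicity criteria, invariant subvarieties and transcendence problems from arithmetic dynamics. arXiv preprint, 2022.
\bibitem{Xue1} B.~Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888, 2026.
\bibitem{Xue2} B.~Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973, 2026.
\bibitem{XWZF} B.~Xue, Q.~Wang, N.~Zhan, and M.~Fr\"anzle. Robust invariant sets generation for state-constrained perturbed polynomial systems. In \emph{Proc. HSCC}, 2019.
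\bibitem{XZ} B.~Xue and N.~Zhan. Robust invariant sets computation for switched discrete-time polynomial systems. arXiv:1811.11454, 2018.
\bibitem{ZZG} Y.~Zhao, T.~Zhao, and T.~Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.
\end{thebibliography}

\end{document}
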